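# Online Learning under Delayed Feedback without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joulani, György and Szepesvári (2013) bounded the cost of delayed feedback by an additive term in stochastic problems and by a multiplicative factor in adversarial ones. Their model labels each feedback with the time instant that produced it. We determine what is lost when these time stamps are removed. For binary prediction with $N$ experts and i.i.d. delays of known distribution on $\{0,\dots,d\}$, the worst-case minimax regret over a long horizon $n$ rises from order $\sqrt{dn\log N}$ to

$$\exp\Big(\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{d}{\log d}\Big)\sqrt{n\log N}.$$

The lower bound already holds for two experts that predict alternating signs. The matching upper bound comes from a black-box reduction that applies to every partial monitoring problem with finitely many feedback values. In the stochastic setting the penalty stops being additive: it becomes a factor of $\sqrt d$, up to logarithms.

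## 1 Introduction

A forecaster that receives feedback late must work out which prediction the feedback concerns. This is easy when messages carry identifiers. It is harder when, for example, users' responses are stripped of identifiers and released after random waiting times to protect their privacy.

Joulani et al. (2013) gave general reductions from delayed to non-delayed online learning, assuming time-stamped feedback. With delays of at most $d$, their algorithm BOLD turns a regret bound $f(n)$ into $(d+1)f(n/(d+1))$. We ask how far such guarantees extend to feedback without time stamps.

Two cases are immediate. If the delay is a known constant, time stamps are redundant. If delays are adversarial, learning can fail already for $d=1$: the sequences $+-+-\cdots$ and $-+-+\cdots$ are indistinguishable when delivered in unordered pairs. We study i.i.d. delays, the main delay model of Joulani et al.

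We show that the $\sqrt n$ rate survives for every known bounded delay distribution. However, the factor in front of it can be almost exponential in $d$, so no reduction with polynomial overhead exists. We determine this factor, including the leading constant of its logarithm.

Section 2 defines the problem. Section 3 gives the lower bounds for the adversarial and stochastic settings, and Section 4 gives the algorithm that matches the adversarial bound. The two longer proofs are in the appendix.

## 2 The delayed feedback model without time stamps

We use partial monitoring with side information, with reward function $r$ and feedback function $h$ taking values in a set $\mathcal H$. The environment fixes a sequence $(x_t,b_t)_{t\le n}$ of side information values and outcomes in advance. Figure 1 shows the interaction.

> At each time instant $t=1,\dots,n$:
> 1. The forecaster sees $x_t$, predicts $a_t$, and earns the hidden reward $r(x_t,a_t,b_t)$.
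> 2. The feedback $h_t=h(x_t,a_t,b_t)$ is assigned the arrival time $u_t=t+\tau_t$.
> 3. The forecaster observes the **multiset** $\{h_s:u_s=t\}$.
>
> *Figure 1: Delayed feedback without time stamps.*

The delays $\tau_t$ are i.i.d. and independent of the environment and of the forecaster's randomization. Their distribution $\nu$ is supported in $\{0,\dots,d\}$ and is known to the forecaster. The regret against a class $\mathcal F$ of strategies is

$$R_n=\sup_{a\in\mathcal F}\sum_{t=1}^n r(x_t,a(x_t),b_t)-\sum_{t=1}^n r(x_t,a_t,b_t).$$

Our main example is *binary prediction with $N\ge2$ experts*. Here $x_t\in\{\pm1\}^N$ is the advice, $\mathcal F$ consists of the $N$ coordinates, and $a_t,b_t\in\{\pm1\}$. The reward is $\mathbb I\{a_t=b_t\}=(1+a_tb_t)/2$, and the feedback is $h_t=b_t$.

Let $V_{n,N}(d)$ be the minimax expected regret of this problem, maximized over $\nu$. Let $V^{\rm iid}_{n,N}(d)$ be the same quantity when the pairs $(x_t,b_t)$ are i.i.d. from an unknown distribution. Logarithms are natural unless a base is shown, and $o(1)$ refers to $d\to\infty$.

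### 2.1 Related work

Table 1 compares our results with the time-stamped case.

| | With time stamps | Without time stamps (this paper) |
|---|---|---|
| Stochastic | $O(\sqrt{n\log N}+d)$, by following the leader | $O(\sqrt{dn\log N})$ and $\Omega(\sqrt{dn/\log d})$ |
| Adversarial | $\Theta(\sqrt{dn\log N})$ (Weinberger and Ordentlich, 2002; Joulani et al., 2013) | $e^{(\pi^2/4+o(1))d/\log d}\sqrt{n\log N}$ |

*Table 1: Minimax regret of binary prediction for large $n$ and the worst delay distribution on $\{0,\dots,d\}$.*

Interleaving copies of a non-delayed algorithm is due to Weinberger and Ordentlich (2002), and Mesterharm (2005) studied delayed labels. Later work sharpened the bounds of Joulani et al. for bandits (Cesa-Bianchi et al., 2016) and refined the reductions (Ryabchenko et al., 2026; Esposito et al., 2026).

Several papers do without time stamps. They are unnecessary when the delayed message is a gradient that can be applied directly (Quanrud and Khashabi, 2015). An outcome, in contrast, is useful only together with the advice it refers to. For $K$-armed bandits, Li et al. (2019) handle unknown delays at a polynomial cost. Cesa-Bianchi et al. (2022) prove the nearly tight rate $\sqrt{(d+1)Kn}$ for composite anonymous feedback, and Pike-Burke et al. (2018) obtain additive penalties in the stochastic case. These are the closest results we know of, and none has a superpolynomial dependence on a bounded delay.

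Our techniques have relatives in other fields.

- Complex analysis of generating functions is standard in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017; Chase, 2021).
- Analytic noise densities are the classical hard case of deconvolution (Fan, 1991).
- Han and Niles-Weed (2024) study shuffled samples through permanents.
- Our estimator exploits the hole left by deleting one point of a perturbed lattice. Peres and Sly (2014) studied when such a hole is detectable.
- Our stochastic estimator is in the spirit of learning from label proportions (Busa-Fekete et al., 2023).

## 3 Lower Bounds

### 3.1 Adversarial setting

**Theorem 1.** *For every $\eta>0$ there is a $d_0$ such that, for all $d\ge d_0$, $N\ge2$ and $n\ge d\log_2N$,*

$$V_{n,N}(d)\ge\min\Big\{\frac n{d^2},\ e^{(\pi^2/4-\eta)d/\log d}\sqrt{n\log N}\Big\}.$$

The idea is to hide the parity of the time at which a feedback was produced. Hiding it from that feedback's own arrival time is not enough. Each time instant produces exactly one feedback, so the other arrival times also carry information about it. The following lemma controls all of this information.

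For odd $M$, identify a block of $M$ consecutive time instants with $I=\{-\frac{M-1}2,\dots,\frac{M-1}2\}$. Let $\sigma:\{1,\dots,M\}\to I$ be an independent, uniformly random bijection, and put $U_i=\sigma(i)+\tau_{\sigma(i)}$. Thus $U=(U_1,\dots,U_M)$ lists the block's arrival times in random order.

**Lemma 2.** *For every $\eta>0$ and all large $d$, there are a delay distribution $\nu$ supported in $\{0,\dots,d\}$, an odd $M\le d/4$, and numbers $(c_s)_{s\in I}$ with $c_0=1$ and $0\le(-1)^sc_s\le1$, such that*

$$\mathbb E\Big[\mathbb E[c_{\sigma(1)}\mid U]^2\Big]\le\Xi:=e^{-(\pi^2/2-\eta)d/\log d}.$$

The proof is in Appendix A. The distribution constructed there is symmetric and log-concave.

*Proof of Theorem 1.* Take $\nu,M,c$ from Lemma 2. First let $N=2$ and $n\ge M$, and let expert $\theta\in\{\pm1\}$ predict $\theta(-1)^t$.

Cut time into $B=\lfloor n/M\rfloor$ blocks, and use fair coin flips for any leftover outcomes. Copy $c$ into each block, choosing its overall sign so that $(-1)^tc_t\ge0$. Draw $\theta$ uniformly. Given $\theta$, draw the outcomes of different blocks independently, with probability mass function

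$$2^{-M}\Big(1+\frac{\theta\gamma}M\sum_{t\in\text{block}}c_tb_t\Big),\qquad\gamma=\min\Big\{1,\sqrt{\frac M{8B\Xi}}\Big\}.\tag{1}$$

The correlation of expert $\theta$ with $b_t$ is then $\gamma|c_t|/M$.

Call $(U_i,b_{\sigma(i)})_{i\le M}$ the *record* of a block. By (1), its distribution given $\theta$ is

$$P_\theta(u,y)=P_0(u,y)\big(1+\theta\gamma X(u,y)\big),$$

where

$$P_0(u,y)=2^{-M}\mathbb P(U=u),\qquad X(u,y)=\frac1M\sum_iy_i\,\mathbb E[c_{\sigma(i)}\mid U=u].$$

Under $P_0$ the $y_i$ are fair signs, independent of each other and of $U$. Symmetry in $i$ and Lemma 2 therefore give

$$\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)\le\gamma^2\Xi/M.$$

By Pinsker's inequality and the triangle inequality, for every $j\le B$,

$$\mathrm{TV}(P_+^{\otimes j},P_-^{\otimes j})\le\sqrt{2B\gamma^2\Xi/M}\le1/2.\tag{2}$$

Before time $t$, give the forecaster the records of all earlier blocks, together with all earlier outcomes and delays of the current block. These determine everything it has observed.

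Now compute $\mathbb E[a_tb_t]$ by inserting (1) for the current block. Since $a_t$ is not a function of $b_t$, summing over $b_t$ cancels every term except the one containing $c_t$. Hence

$$\mathbb E[a_tb_t]=\frac{\gamma c_t}M\,\mathbb E'[\theta a_t],$$

where under $\mathbb E'$ the current block consists of fair coin flips. Under $\mathbb E'$ only the earlier records depend on $\theta$, so (2) gives $|\mathbb E'[\theta a_t]|\le1/2$.

The expected regret against expert $\theta$ at time $t$ is therefore at least $\gamma|c_t|/(4M)$. Each block contains a $t$ with $|c_t|=1$, and $B\ge n/(2M)$. Thus

$$\mathbb E[R_n]\ge\frac{B\gamma}{4M}\ge\min\Big\{\frac n{8M^2},\ \frac{\sqrt{n/\Xi}}{16M}\Big\}.\tag{3}$$

For general $N$, run $k=\lfloor\log_2N\rfloor$ independent copies of this construction in consecutive epochs of length $n'=\lfloor n/k\rfloor\ge M$. Use one expert for each of the $2^k$ sign patterns, and duplicate experts if necessary. Bound (3) holds in each epoch, because the forecaster could simulate the other epochs itself. Since $kn'\ge n/2$ and $k\ge\frac12\log N$,

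$$\mathbb E[R_n]\ge\min\Big\{\frac n{16M^2},\ \frac{\sqrt{n\log N/\Xi}}{32M}\Big\}.$$

Some fixed outcome sequence does at least as badly. The theorem follows from $M\le d/4$ and the value of $\Xi$. ∎

### 3.2 Stochastic setting

When the data are i.i.d., the forecaster can correlate the random fluctuations of the advice with those of the arriving outcomes. This removes the exponential penalty, but it does not restore an additive one.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for $n\ge d\ge16$ and $N\ge2$,*

$$c\sqrt{dn/\log d}\le V^{\rm iid}_{n,N}(d)\le C\sqrt{dn\log N}.$$

The proof is in Appendix B. In particular, no bound of the form $O(\sqrt{n\log N})+g(d)$ holds without time stamps, whatever the function $g$.

## 4 A Black-Box Algorithm for Feedback without Time Stamps

Let $\phi(\omega)=\mathbb E[e^{i\omega\tau_1}]$ and $\Lambda(\omega)=-\log|\phi(\omega)|\in[0,\infty]$. Linear deconvolution of the feedback stream amplifies frequency $\xi$ by $e^{\Lambda(\xi)}$, which may be infinite. We will instead reach $\xi$ as a sum of small frequencies. The next lemma shows that this can always be done at a controlled cost.

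**Lemma 4.** *For large $d$, every $\nu$ on $\{0,\dots,d\}$ and every $\xi\in[-\pi,\pi]$, there are real numbers $\omega_1,\dots,\omega_k$ with sum $\xi$ such that*

$$k\le\frac{\pi d}{\log^3d}+2,\qquad\sum_{j=1}^k\Lambda(\omega_j)\le\frac{\pi^2d}{4(\log d-5\log\log d)}+\frac{3\pi d}{4\log^2d}.$$

*Proof.* Replacing $\tau_1$ by $d-\tau_1$ leaves $\Lambda$ unchanged, so we may assume $\mathbb E[\tau_1]\le d/2$. For $0<\rho<1$, Jensen's inequality and the subharmonicity of $z\mapsto\log|\mathbb E[z^{\tau_1}]|$ give

$$\frac d2\log\rho\le\log\mathbb E[\rho^{\tau_1}]\le-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\rho^2}{|e^{i\omega}-\rho|^2}\,\Lambda(\omega)\,\mathrm d\omega.$$

Divide by $1-\rho^2$, let $\rho\uparrow1$, and apply Fatou's lemma. Since $\Lambda$ is even and $|e^{i\omega}-1|\le|\omega|$, we obtain

$$\int_0^\pi\frac{\Lambda(\omega)}{\omega^2}\,\mathrm d\omega\le\frac{\pi d}4.\tag{4}$$

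Put $\omega_-=(\log^3d)/d$ and $\omega_+=1/\log^2d$. By (4), some $\omega_*\in[\omega_-,\omega_+]$ satisfies

$$\frac{\Lambda(\omega_*)}{\omega_*}\le\frac{\pi d}{4\log(\omega_+/\omega_-)}=\frac{\pi d}{4(\log d-5\log\log d)}.$$

By symmetry, assume $\xi\ge0$. Take $\lfloor\xi/\omega_*\rfloor$ copies of $\omega_*$. Their total cost is at most $\pi\Lambda(\omega_*)/\omega_*$, and they leave a remainder $\xi'\in[0,\omega_+]$.

By (4), the average of $\Lambda(\omega)+\Lambda(\xi'-\omega)$ over $\omega\in[0,\omega_+]$ is at most

$$\frac3{\omega_+}\int_0^{\omega_+}\Lambda(\omega)\,\mathrm d\omega\le\frac{3\pi d\,\omega_+}4.$$

Append a pair $\omega,\ \xi'-\omega$ whose cost is at most this average. ∎

We now build an unbiased substitute for a time stamp. Let $v_*$ be a mode of $\nu$, so that $\nu(v_*)\ge1/(d+1)$.

**Lemma 5.** *There is a number $\Gamma_d=e^{(\pi^2/4+o(1))d/\log d}$ with the following property. For every $\nu$ and every $t\le n-2d$, there is a real random variable $W_t$ with $|W_t|\le\Gamma_d/(d+1)$ and*

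$$\mathbb E\big[W_t\,\mathbb I\{u_s=t+v_*\}\big]=\mathbb I\{s=t\}\qquad\text{for all }s.\tag{5}$$

*It is a function only of the numbers of feedbacks arriving at the times $t+v_*-d,\dots,t+v_*+d$.*

*Proof.* Write $u=t+v_*$. Fix $\xi\in[-\pi,\pi]$ and take $\omega_1,\dots,\omega_k$ from Lemma 4. For $\lambda\in\mathbb C^k$ define

$$\psi_\lambda(v)=\mathbb I\{|v-u|\le d\}\sum_{j=1}^k\lambda_je^{i\omega_jv},\qquad g_\lambda(s)=\mathbb E[\psi_\lambda(u_s)],$$

$$Z(\lambda)=\frac1{1+\psi_\lambda(u)}\prod_{s=1}^n\frac{1+\psi_\lambda(u_s)}{1+g_\lambda(s)}.$$

The denominators are known, and the product of the numerators depends only on the stated arrival counts.

At most $3d+1$ factors of the product differ from one. On the polydisc $|\lambda_j|\le1/(k(3d+3))$, both $|\psi_\lambda|$ and $|g_\lambda|$ are at most $1/(3d+3)$. So $Z$ is analytic there, and $|Z|\le e^2$.

Let $s\in[u-d,u]$. On the event $u_s=u$, the numerator indexed by $s$ cancels the prefactor. The other factors are independent of $u_s$ and of each other, and each has mean one. Also, $u_s$ always lies in $[u-d,u+d]$. Consequently,

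$$\mathbb E\big[Z(\lambda)\,\mathbb I\{u_s=u\}\big]=\frac{\nu(u-s)}{1+g_\lambda(s)},\qquad g_\lambda(s)=\sum_j\lambda_j\phi(\omega_j)e^{i\omega_js}.$$

The coefficient of $\lambda_1\cdots\lambda_k$ in $1/(1+g_\lambda(s))$ is $(-1)^kk!\,e^{i\xi s}\prod_j\phi(\omega_j)$. Let $Y_\xi$ be the coefficient of $\lambda_1\cdots\lambda_k$ in $Z$, divided by $(-1)^kk!\prod_j\phi(\omega_j)$. Then

$$\mathbb E\big[Y_\xi\,\mathbb I\{u_s=u\}\big]=\nu(u-s)e^{i\xi s}.$$

Cauchy's estimate, the inequality $k^k/k!\le e^k$, and Lemma 4 give

$$|Y_\xi|\le e^2\big(e(3d+3)\big)^k\,e^{\sum_j\Lambda(\omega_j)}\le e^{(\pi^2/4+o(1))d/\log d},$$

uniformly in $\nu$, $\xi$ and $t$.

Finally, sum over the $d+1$ multiples $\xi$ of $2\pi/(d+1)$ in $(-\pi,\pi]$, and set

$$W_t=\frac1{(d+1)\nu(v_*)}\,\mathrm{Re}\sum_\xi e^{-i\xi t}Y_\xi.$$

For $s\in[u-d,u]$ we have $|s-t|\le d$, so orthogonality of the characters gives (5). For other $s$, both sides of (5) vanish. The size bound follows from $|W_t|\le(d+1)\max_\xi|Y_\xi|$. ∎

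The weights can be negative, so they cannot be used as probabilities directly. We repair this by adding noise. Suppose that $q=|\mathcal H|$ is finite, and put $\kappa=1/(q\Gamma_d)$. For $y\in\mathcal H$, define

$$\hat p_t(y)=W_t\,\big|\{s:u_s=t+v_*,\ h_s=y\}\big|,\qquad\tilde p_t(y)=\frac1q+\kappa\Big(\hat p_t(y)-\frac1q\sum_{y'}\hat p_t(y')\Big).$$

At most $d+1$ feedbacks arrive together, so $\sum_y|\hat p_t(y)|\le\Gamma_d$. Hence $\tilde p_t$ is a probability distribution. The forecaster can compute it at the end of time $t+2d$.

The *$\kappa$-noisy version* of a problem has no delays. In it, each feedback is independently kept with probability $\kappa$ and otherwise replaced by a uniform element of $\mathcal H$. Let BASE be an algorithm for this version.

> **Algorithm 1** (BOLD with estimated time stamps)
>
> Create $5d+1$ independent instances of BASE. At each time instant $t$:
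> - **Predict:** pass $x_t$ to instance $t\bmod(5d+1)$ and use its prediction.
> - **Update:** after observing the arrivals, if $s=t-2d\ge1$, draw $\tilde h_s\sim\tilde p_s$ and pass it to the instance that predicted at time $s$.

**Theorem 6.** *Let $f$ be concave with $f(0)=0$. Suppose that, for every horizon $j$ given to it, BASE has expected regret at most $f(j)$ on every fixed sequence in the $\kappa$-noisy problem. Then Algorithm 1 satisfies*

$$\mathbb E[R_n]\le(5d+1)\,f\Big(\frac n{5d+1}\Big).$$

*Proof.* Fix $t\le n-2d$. Let $\mathcal G_t$ be the $\sigma$-field generated by the internal randomness of all instances, the delays $\tau_s$ with $s<t-2d$, and the random seeds used to draw $\tilde h_s$ for $s<t$.

Every $\tilde h_s$ with $s\le t-4d-1$ is computed before time $t-2d$, so it is $\mathcal G_t$-measurable. Predictions up to time $t+d$ use no other feedback. Hence $h_s$ is $\mathcal G_t$-measurable for all $s\le t+d$.

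On the other hand, $W_t$ and the events $\{u_s=t+v_*\}$ depend only on delays with index at least $t-2d$. They are therefore independent of $\mathcal G_t$. By (5), $\mathbb E[\hat p_t(y)\mid\mathcal G_t]=\mathbb I\{y=h_t\}$, and so

$$\mathbb P(\tilde h_t=y\mid\mathcal G_t)=\kappa\,\mathbb I\{y=h_t\}+(1-\kappa)/q.$$

The whole past of the instance used at time $t$ is $\mathcal G_t$-measurable. Each instance therefore plays exactly the $\kappa$-noisy problem on a fixed subsequence.

As in the analysis of BOLD, the total regret is at most the sum of the instances' regrets. Concavity of $f$ completes the proof. ∎

**Corollary 7.** *For large $d$ and all $n$ and $N$,*

$$V_{n,N}(d)\le\Gamma_d\sqrt{2(5d+1)\,n\log N}.$$

*Consequently, uniformly over $N\ge2$ and $n\ge e^d\log N$,*

$$V_{n,N}(d)=e^{(\pi^2/4+o(1))d/\log d}\sqrt{n\log N}.$$

*Proof.* Here the noisy problem is prediction through a binary symmetric channel (Weissman and Merhav, 2001). Run randomized exponential weights on the noisy outcomes. Its expected regret on $j$ of these outcomes is at most $\sqrt{(j/2)\log N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

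The noisy outcome has mean $\kappa b_t$. So, against each fixed expert, the expected noisy regret is $\kappa$ times the true expected regret. Apply Theorem 6 with $f(j)=2\Gamma_d\sqrt{(j/2)\log N}$. The second claim follows by combining the result with Theorem 1. ∎

## 5 Conclusion and future work

Both conclusions of Joulani et al. depend on time stamps. Without them, the stochastic penalty becomes multiplicative, and the worst-case adversarial factor becomes $\exp((\pi^2/4+o(1))d/\log d)$.

Three questions remain. Algorithm 1 needs a known delay distribution with bounded support, and we have not determined the price of unknown or unbounded delays. Our result concerns the worst distribution, and it would be useful to characterize the factor for each $\nu$. Finally, even for two experts, the bounds of Theorem 3 differ by a factor of $\sqrt{\log d}$.

## References

- Busa-Fekete, Choi, Dick, Gentile and Muñoz Medina. Easy learning from label proportions. NeurIPS, 2023.
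- Cesa-Bianchi, Cesari, Colomboni, Gentile and Mansour. Nonstochastic bandits with composite anonymous feedback. JMLR, 2022.
- Cesa-Bianchi, Gentile, Mansour and Minora. Delay and cooperation in nonstochastic bandits. COLT, 2016.
- Cesa-Bianchi and Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Chase. Separating words and trace reconstruction. STOC, 2021.
- De, O'Donnell and Servedio. Optimal mean-based algorithms for trace reconstruction. STOC, 2017.
- Esposito, Jacobsen, Qiu, Ryabchenko and Zhang. Optimal learning in games with arbitrary delays. arXiv:2611.07773, 2026.
- Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics, 1991.
- Han and Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.
- Joulani, György and Szepesvári. Online learning under delayed feedback. ICML, 2013.
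- Li, Chen and Giannakis. Bandit online learning with unknown delays. AISTATS, 2019.
- Mesterharm. On-line learning with delayed label feedback. ALT, 2005.
- Nazarov and Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. STOC, 2017.
- Peres and Sly. Rigidity and tolerance for perturbed lattices. arXiv preprint, 2014.
- Pike-Burke, Agrawal, Szepesvári and Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.
- Quanrud and Khashabi. Online learning with adversarial delays. NeurIPS, 2015.
- Ryabchenko, Attias and Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Weinberger and Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
- Weissman and Merhav. Universal prediction of individual binary sequences in the presence of noise. IEEE Transactions on Information Theory, 2001.

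## Appendix A: Proof of Lemma 2

We write the conditional expectation as a contour integral in which the central time instants of the block move to complex positions. The outer time instants serve to absorb unusually early or late arrivals.

**Parameters.** Fix the following constants, in this order:

- $\alpha\in(0,\pi/2)$;
- an integer $L\ge2$ with $\cosh(L-\alpha)\cos\alpha\ge1$;
- $\varepsilon\in(0,1)$;
- an integer $K\ge e^\varepsilon(6L+C_\varepsilon)/\varepsilon$, where $C_\varepsilon=\int_0^\infty e^{-\varepsilon\cosh y}\,\mathrm dy$.

Implied constants below may depend on these. Put

$$d'=\lfloor d/2\rfloor,\quad m=\lfloor d'/\log d\rfloor,\quad\ell=Lm,\quad M=6\ell+1,\quad\beta=\varepsilon/\cosh K.$$

Then $I=\{-3\ell,\dots,3\ell\}$, and $M\le d/4$ for large $d$.

Let $J=\{-\ell,\dots,\ell\}$ and $p(z)=\prod_{s\in J}(z-s)$. Set $c_s=0$ outside $J$, and

$$c_s=\frac{p'(0)}{p'(s)}=\frac{(-1)^s(\ell!)^2}{(\ell+s)!\,(\ell-s)!}\qquad(s\in J).$$

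These numbers have the required signs and sizes. Define the entire functions

$$w(z)=\exp(-\beta\cosh(z/m)),\qquad\mu(z)=\frac{w(z)}{\sum_{v\in\mathbb Z}w(v)}.$$

Until Step 5, we let the delays have distribution $\mu$ on $\mathbb Z$.

**Step 1: Properties of $w$.** Call an integer $v$ a *right outlier* if $v>(K-3L)m$, a *left outlier* if $v<-(K-3L)m$, and *central* otherwise. Since $K\ge6L$, outliers lie outside $I$. By the choice of $\beta$,

$$w(v-s)\ge e^{-\varepsilon}\qquad(v\text{ central},\ s\in I).\tag{6}$$

We will twice use the inequality $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$. It first gives $\sum_{|v|>Km}w(v)\le2mC_\varepsilon$. Also, $\sum_vw(v)\ge2Kme^{-\varepsilon}$. An outlier requires a delay of modulus greater than $(K-6L)m$. So, given $\sigma$, the $U_i$ are independently outliers, each with probability at most

$$e^\varepsilon(6L+C_\varepsilon)/K\le\varepsilon.\tag{7}$$

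Let $\mathcal R=\{x+iy:|x|\le\ell+\alpha m,\ |y|\le\alpha m\}$. For real $v$ and $z=x+iy\in\mathcal R$,

$$|w(v-z)|=\exp\Big(-\beta\cosh\frac{v-x}m\,\cos\frac ym\Big)\le1.\tag{8}$$

If $v\ge s\ge2\ell$, then $(s-x)/m\ge L-\alpha$. The same inequality for $\cosh$ and the choice of $L$ give

$$|w(v-z)|\le w(v-s)\qquad(z\in\mathcal R,\ v\ge s\ge2\ell).\tag{9}$$

The mirror image of (9) holds on the left.

**Step 2: A contour.** Put $y_0=\alpha m$ and $\rho_0=\prod_{k=0}^{2\ell}(y_0^2+k^2/4)^{1/2}$.

For real $x$, sort the distances $|x-s|$, $s\in J$, in increasing order, indexing from zero. The $k$th distance is always at least $k/2$, and it is at least $y_0+k$ if $|x|>\ell+y_0$. Hence $|p|\ge\rho_0$ outside $\mathcal R$.

Choose $\rho\in[\rho_0/2,\rho_0)$ that is not the modulus of a critical value of $p$. Then $\mathcal C=\{z:|p(z)|=\rho\}$ is a finite union of smooth curves in $\mathcal R$. It bounds the open set $\{|p|<\rho\}$, which contains $J$.

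Each horizontal or vertical line meets $\mathcal C$ at most $4\ell+2$ times, since $|p|^2$ restricts to a polynomial of that degree. The length of $\mathcal C$ is therefore at most $4\ell+2$ times the sum of the width and height of $\mathcal R$. This is $O(m^2)$.

Pair the factors of $\rho_0$, and use $\prod_{j\ge1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)$. We obtain

$$\frac{\rho_0}{(\ell!)^2}\ge\frac{y_0^2}{\sqrt{\ell^2+y_0^2}}\prod_{j=1}^\ell\Big(1+\frac{y_0^2}{j^2}\Big)\ge\frac{y_0\sinh(\pi y_0)}{\pi\sqrt{\ell^2+y_0^2}}\,e^{-y_0^2/\ell}.$$

Consequently,

$$\delta:=\frac{(\ell!)^2\,\mathrm{length}(\mathcal C)}{2\pi\rho}\le\exp\big(-(\pi\alpha-\alpha^2/L)m+O(\log m)\big).\tag{10}$$

**Step 3: An integral formula.** Fix $u\in\mathbb Z^M$, and write

$$Q(u)=\mathbb P(U=u)=\frac1{M!}\sum_\sigma\prod_{i=1}^M\mu(u_i-\sigma(i)),\qquad\Delta(u)=\mathbb E\big[c_{\sigma(1)}\mathbb I\{U=u\}\big].$$

For $z\in\mathbb C$, let $S(z)$ be the list consisting of $I\setminus J$ and the $2\ell$ roots of the polynomial $\zeta\mapsto(p(\zeta)-p(z))/(\zeta-z)$. With $\operatorname{per}$ denoting the permanent, define

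$$F(z)=\mu(u_1-z)\,\operatorname{per}\big[\mu(u_i-\zeta)\big]_{2\le i\le M,\ \zeta\in S(z)}.$$

This does not depend on the order of the roots. Unless $p(z)$ is a critical value of $p$, the roots are simple and locally analytic in $z$. There are finitely many exceptional points, and $F$ is bounded near each of them. So $F$ is entire.

For $s\in J$ we have $S(s)=I\setminus\{s\}$. The residue theorem now gives

$$\Delta(u)=\frac1{M!}\sum_{s\in J}c_sF(s)=\frac{p'(0)}{M!}\cdot\frac1{2\pi i}\oint_{\mathcal C}\frac{F(z)}{p(z)}\,\mathrm dz.\tag{11}$$

**Step 4: Comparison with $Q$.** Suppose that $u$ has $k\le\ell$ outlier coordinates, and let $z\in\mathcal C$. Put $z_s=s$ for $s\in I\setminus J$. Let $(z_s)_{s\in J}$ list the solutions of $p(\zeta)=p(z)$, one of which is $z$. All these solutions lie on $\mathcal C$, and hence in $\mathcal R$. Expanding the permanent,

$$|F(z)|\le\sum_\sigma\prod_{i=1}^M|\mu(u_i-z_{\sigma(i)})|.$$

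Given a bijection $\sigma$, define another bijection $\sigma'$ as follows. Send the indices of right outliers to the largest elements of $I$, those of left outliers to the smallest elements, and the central indices to the rest. Within each of the three classes, keep the order induced by $\sigma$.

We compare the factors for $\sigma$ and $\sigma'$.

- For a right outlier, $u_i>\sigma'(i)\ge\max\{\sigma(i),2\ell\}$. Thus $|w(u_i-z_{\sigma(i)})|\le w(u_i-\sigma'(i))$. This follows from (9) if $\sigma(i)\in J$, and from the monotonicity of $w$ on $[0,\infty)$ otherwise.
- For a left outlier, the same inequality holds by symmetry.
- For a central coordinate, (6) and (8) give the inequality with an extra factor $e^\varepsilon$.

The bijection $\sigma$ can be recovered from $\sigma'$ and the images under $\sigma$ of the two outlier classes. So each $\sigma'$ has at most $2^k\binom Mk$ preimages, and

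$$|F(z)|\le e^{\varepsilon M}2^k\binom Mk\,M!\,Q(u).$$

Since $|p'(0)|=(\ell!)^2$, formula (11) yields

$$\big|\mathbb E[c_{\sigma(1)}\mid U=u]\big|=\frac{|\Delta(u)|}{Q(u)}\le\delta\,e^{\varepsilon M}2^k\binom Mk.$$

When there are more than $\ell$ outliers, we bound this conditional expectation by $1$. By (7), the probability of exactly $k$ outliers is at most $\binom Mk\varepsilon^k$. Therefore

$$\begin{aligned}\mathbb E\big[\mathbb E[c_{\sigma(1)}\mid U]^2\big]&\le\delta^2e^{2\varepsilon M}\sum_k\binom Mk^3(4\varepsilon)^k+2^M\varepsilon^\ell\\&\le\delta^2e^{2\varepsilon M}\big(1+(4\varepsilon)^{1/3}\big)^{3M}+(2^7\varepsilon)^{Lm}.\end{aligned}$$

Choose $\alpha$ close to $\pi/2$, then $L$ large, and then $\varepsilon$ small. By (10) and $M\le7Lm$, the last expression is at most $e^{-(\pi^2-\eta)m}$ for large $d$.

**Step 5: Bounded delays.** Since $d'/m\ge\log d$,

$$\sum_{|v|>d'}w(v)\le2m\int_{\log d}^\infty e^{-\beta e^y/2}\,\mathrm dy\le\frac{4m}{\beta d}\,e^{-\beta d/2}.$$

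Conditioning each delay on $[-d',d']$ therefore changes the distribution of $(\sigma,U)$ by $O(Me^{-\beta d/2})$ in total variation. The quantity we are bounding changes by at most the same order, because

$$\mathbb E\big[\mathbb E[c_{\sigma(1)}\mid U]^2\big]=\sup_{|g|\le1}\mathbb E\big[2c_{\sigma(1)}g(U)-g(U)^2\big].$$

Adding $d'$ to every delay leaves this quantity unchanged, and it gives a distribution $\nu$ supported in $\{0,\dots,d\}$. Finally, $m\sim d/(2\log d)$, so $e^{-(\pi^2-\eta)m}+O(Me^{-\beta d/2})\le\Xi$ for large $d$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Lower bound

It suffices to consider two experts, which predict $z_t$ and $-z_t$ for i.i.d. fair signs $z_t$. Draw $\theta\in\{\pm1\}$ uniformly, and let $\mathbb E[b_t\mid z_t,\theta]=\theta\gamma z_t$, where $\gamma\le1/2$.

Take $\nu(v)\propto v^q(d-v)^q$ with $q=\lceil2\log_2d\rceil$. Cut time into blocks of length $k=\lfloor d/8\rfloor$, extending the sequence to complete the last block.

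Call an arrival time $u$ *regular* for a block if $0\le u-s\le d$ for every $s$ in the block. A feedback can arrive at a time that is irregular for its own block only if its delay is below $k$ or above $d-k$. By comparison with the mode, each such delay value has probability at most $2^{-q}\le d^{-2}$. So a block has at most one irregular feedback in expectation.

Let $\lambda(s)$ map the block affinely onto a grid in $[0,1]$, sending its endpoints to $0$ and $1$. For regular $u$, the function $s\mapsto\nu(u-s)$ is a product of $2q$ affine functions that are nonnegative on the block. Each of them is a nonnegative combination of $\lambda(s)$ and $1-\lambda(s)$. Hence

$$\nu(u-s)=\sum_{j=0}^{2q}\lambda(s)^j(1-\lambda(s))^{2q-j}\beta_j(u),\qquad\beta_j(u)\ge0.$$

We can thus attach to each regular feedback a random *type* $j$, such that the distribution of its arrival time given its block and type does not depend on $s$.

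Group the regular time instants by block and type, and make each irregular one a singleton group. The expected number of groups is at most $\lceil n/k\rceil(2q+2)=O(n\log d/d)$.

Now reveal all the $z_t$, the groups with their types, the irregular arrival times, and the multiset of outcomes in each group. The forecaster's observations can be simulated from these data without knowing $\theta$.

Consider a group of size $g$. The likelihood ratio of its advice and outcome multiset, relative to $\gamma=0$, is the average of $\prod_s(1+\theta\gamma z_sb_s)$ over all reorderings of $b$. With $e_j$ the elementary symmetric polynomials, this average is

$$\sum_{j=0}^g(\theta\gamma)^j\,\frac{e_j(z)\,e_j(b)}{\binom gj}.$$

Under fair signs the $e_j$ are orthogonal, with $\mathbb E[e_j^2]=\binom gj$. So the $\chi^2$-divergence is $\sum_{j=1}^g\gamma^{2j}\le2\gamma^2$.

The grouping and the irregular arrival times do not depend on $\theta$, and given these the groups are independent. The total KL divergence from the case $\gamma=0$ is therefore $O(\gamma^2n\log d/d)$.

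Choose $\gamma=c'\sqrt{d/(n\log d)}$ with $c'$ a small universal constant. By Pinsker's inequality, the observations under the two values of $\theta$ are within $1/2$ in total variation. Hence

$$\mathbb E[a_tb_t]=\gamma\,\mathbb E[\theta a_tz_t]\le\gamma/2,$$

while the better expert has correlation $\gamma$. The expected regret is at least $n\gamma/4$.

### B.2 Upper bound

Cut time into segments $(t_0,t_0+3d]$. In each segment, let $S_i$ be the sum of expert $i$'s advice over $(t_0+d,t_0+2d]$. Let $Y$ be the sum of the outcomes arriving during $(t_0+d,t_0+3d]$.

These statistics involve only time instants of their own segment, so they are i.i.d. across segments. Every outcome from the middle third is counted in $Y$. Also, the expected number of arrivals at each time in the arrival window is one. Thus

$$\mathrm{Cov}(S_i,Y)=d\,\mathrm{Cov}(x_{1,i},b_1),\qquad\mathbb E[Y]=2d\,\mathbb E[b_1].$$

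Group the segments into disjoint consecutive pairs, with statistics $(S,Y)$ and $(S',Y')$. Each pair gives the unbiased estimate

$$\frac{(S_i-S_i')(Y-Y')}{2d}+\frac{S_iY'}{2d^2}$$

of $\mathbb E[x_{1,i}b_1]$.

By Hoeffding's inequality, $(S_i-S_i')/\sqrt d$ and $(Y-Y')/\sqrt d$ are sub-Gaussian with universal constants. The second term is bounded by $3/2$. A product of two sub-Gaussian variables is sub-exponential, so Bernstein's inequality applies (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). It shows that the average of $j$ estimates has error above $y\in[0,1]$ with probability at most $2e^{-c''jy^2}$, for a universal $c''>0$.

During pair $j+1$, follow the expert with the largest average over the first $j$ pairs. By a union bound, the expected loss per time instant against the expert with the best mean is $O(\sqrt{\log N/j})$. Summing over $j\le n/(6d)$ gives $O(\sqrt{dn\log N})$.

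The first pair costs at most $\min\{n,6d\}\le\sqrt{6dn}$. Passing from the best mean to the best expert in hindsight adds $O(\sqrt{n\log N})$, by Hoeffding's inequality. ∎
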